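# Parent or child? Dating the reproduction rate of a locally stationary Hawkes process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a locally stationary Hawkes process, the reproduction rate $g$ may be read at the date of the child or at the date of its parent. The two models describe different mechanisms but have the same stationary approximations. We ask whether one trajectory on $[0,T]$ can tell them apart. For linear processes with exponentially decaying kernels, the answer depends on the exact regularity $\beta$ of $g$. If $g$ is known, a consistent test exists if and only if $\beta<1/2$. If $g$ is unknown, one exists if and only if $\beta\le 1/4$. The impossibility holds with the baseline and kernel given, whereas our procedure estimates both. At $\beta=1/4$, the weight of the parent's date is estimated at the optimal rate $(\log T)^{-1/2}$. In dimension at least two, with known baseline and kernel, we also construct a test of the child-dated model that is valid for arbitrary $g$ and attains the optimal separation rate $T^{2\beta-1/2}$ for every $\beta<1/4$.

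**Mathematics Subject Classification (2020):** 60G55, 62G10, 62G20.

**Keywords:** Hawkes processes, local stationarity, roughness, age–period–cohort models.

## 1. Introduction

### 1.1 Context and motivation

A linear Hawkes process is a population of events. Immigrants arrive at rate $\mu$, and every event begets children after delays governed by a kernel $\varphi$ [HO]. Deschatre, Gruet and Lotz [DGL] let a scalar reproduction rate $g$ vary over the observation window. With linear activation, their intensity is
$$\lambda_t=\mu(t/T)+\int_0^t g(t/T)\,\varphi(t-s)\,dN_s .\tag{1}$$
They prove a central limit theorem for the likelihood estimator, test whether $g$ is constant, and find that it is not on the German intraday power market.

A birth involves two dates, and (1) uses the child's. Using the parent's gives
$$\lambda_t=\mu(t/T)+\int_0^t g(s/T)\,\varphi(t-s)\,dN_s .\tag{2}$$
In an order book, (1) says that the market is at times more responsive to all past orders. Model (2) says that orders placed at certain times are more influential. In an epidemic, (1) describes a change in contacts affecting everyone currently infectious, and (2) a change in the infectiousness of successive cohorts.

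Freezing time at $t/T=x$ turns both models into the same stationary process, so the usual theory cannot separate them. We ask whether the data can.

### 1.2 Contributions

We give the parent's date a weight $\theta\in[0,1]$, so that (1) is $\theta=0$ and (2) is $\theta=1$. The table shows when $\theta$ can be recovered if the increments of $g$ over a lag $h$ have size $h^\beta$.

| Regularity | $g$ known | $g$ unknown |
|---|---|---|
| $\beta\ge 1/2$ | no | no |
| $1/4<\beta<1/2$ | yes | no |
| $\beta=1/4$ | yes | yes, at rate $(\log T)^{-1/2}$ |
| $\beta<1/4$ | yes | yes, at a polynomial rate |

The column for known $g$ is elementary (Proposition 1). The column for unknown $g$ is our main result (Theorems 1 and 2). Theorem 3 uses a feature of the model of [DGL], namely that one scalar $g$ multiplies the whole kernel matrix, to obtain exact separation rates.

### 1.3 Relation to other works and principle of the proof

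Both conventions are in use. The child's date appears in [RSS] and [DGL], and the parent's in [CP]. Epidemiologists make the related distinction between instantaneous and case reproduction numbers [F]. The variables $t-s$, $t$ and $s$ are age, period and cohort. As in that literature [H], an exponential trend in $g$ can be moved from one date to the other by tilting $\varphi$. Recent work on non-stationary Hawkes processes recovers the interaction graph [MoS] or separates endogenous from exogenous bursts [S]. To our knowledge, the testability of (1) against (2) has not been studied.

The following heuristic explains the threshold. The weight $\theta$ tilts the local kernel in proportion to the slope of $g$. A Fourier coefficient $g_j$, with $g_j^2\approx j^{-1-2\beta}$ and $j\le T$, thus carries information $T(j/T)^2g_j^2$. If $g_j$ must be learnt from the same data, this is multiplied by $\min(1,Tg_j^2)$. The resulting sum diverges exactly when $\beta\le1/4$, and it does so through frequencies at which $g$ cannot be estimated.

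This is the structure of regression with many weak instruments [MiS], and our estimator borrows the deleted diagonal of jackknife instrumental variables [AIK]. The exponent $1/4$ is familiar from quadratic functionals [BR], although there roughness is the obstacle. For the lower bound, we average the likelihood over a Gaussian $g$ and integrate by parts in the high frequencies only. This turns the score into a much smaller double martingale integral. Theorem 3 eliminates a common factor in the spirit of Cox's partial likelihood [C].

## 2. Setting

### 2.1 Model and assumptions

Write $g_t=g(t/T)$ and $\mu_t=\mu(t/T)$. Under $\mathbb P_{\theta,g}$, the $K$-variate process $N$ starts empty at time $0$ and has intensity
$$\lambda_t=\mu_t+\int_0^t\{(1-\theta)g_t+\theta g_s\}\varphi(t-s)\,dN_s=\mu_t+g_tX_t+\theta R_t .$$
Integrals run over $[0,t)$, and we set
$$X_t=\int_0^t\varphi(t-s)\,dN_s,\qquad R_t=\int_0^t(g_s-g_t)\varphi(t-s)\,dN_s,\qquad Y_t=-\int_0^t(t-s)\varphi(t-s)\,dN_s .$$
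If $g_t$ were affine in $t$, then $R_t$ would be its slope times $Y_t$. The following assumption is in force throughout.

**Assumption 1.** The entries of the matrix $\varphi(v)$ lie in $[0,C_0e^{-v/C_0}]$ for a known $C_0$, and $\Phi=\int_0^\infty\varphi$ has spectral radius one. The coordinates of $\mu$ are continuous and positive.

**Definition 1.** For $0<\beta<1$, the class $\mathcal R_\beta$ consists of the functions $g:[0,1]\to(0,1)$ that are Hölder of every order below $\beta$ and satisfy
$$V_g(h):=\int_0^{1-h}\big(g(x+h)-g(x)\big)^2dx\asymp h^{2\beta}\qquad(h\to0).$$

All bounds below are uniform in $\theta\in[0,1]$.

### 2.2 Known reproduction rate

**Proposition 1.** *If $V_g(h)=O(h^{2\beta})$, then*
$$\mathrm{KL}(\mathbb P_{\theta,g},\mathbb P_{\theta',g})\le C(\theta-\theta')^2T^{1-2\beta}.$$
*If $g\in\mathcal R_\beta$ with $\beta<1/2$, and $g,\mu,\varphi$ are known, then $\theta$ can be estimated with error $O_{\mathbb P}(T^{\beta-1/2})$.*

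In particular, (1) and (2) merge in total variation when $g$ is Hölder of order above $1/2$. Every limit in law proved under (1), including those of [DGL], then holds under (2).

### 2.3 Unknown reproduction rate

Let $W$ be a centred stationary Gaussian process with spectral density of order $(1+|\omega|)^{-1-2\beta}$, such as a Matérn process. Let $G\in C^2(\mathbb R)$ take values in a compact subset of $(0,1)$, with $G'>0$ and $G',G''$ bounded. Denote by $\bar{\mathbb P}_\theta$ the law of $N$ when $g=G(W)$ is unobserved. Put
$$\mathcal I_T=\begin{cases}T^{1-4\beta},&\beta<1/4,\\ \log T,&\beta=1/4,\\ T^{-(4\beta-1)/(2\beta+1)},&\beta>1/4.\end{cases}$$

**Theorem 1.** *Almost surely $G(W)\in\mathcal R_\beta$. Moreover,*
$$\|\bar{\mathbb P}_\theta-\bar{\mathbb P}_{\theta'}\|_{TV}\le C\,|\theta-\theta'|\sqrt{\mathcal I_T}.$$

Consequently, if $\theta_T^2\mathcal I_T\to0$, no test of $\theta=0$ against $\theta=\theta_T$ has vanishing errors at every $g\in\mathcal R_\beta$. Otherwise, by dominated convergence, its errors would also vanish under the two mixtures.

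For the converse we ask only that the kernel be learnable in the classical model.

**Assumption 2.** For a known $a\in(0,1/2]$, there is an estimator of $\varphi$ with $L^1$ error $O_{\mathbb P}(S^{-a})$ from a record of length $S$ in which $\mu$ and $g$ are positive constants.

This covers known kernels, and regular parametric families through the likelihood estimator [O, DGL].

Let $n=\lceil T^{1/3}\rceil$, $B=T/n$ and $I_j=(jB,(j+1)B]$. A *block* is an $I_j$ with $3\le j<n$. For $1\le D\ll L$ and $v>0$, define
$$w_0(v)=\min\Big\{(v/D-1)_+,\ 1,\ \big(\sqrt{L/v}-L^{-1/2}\big)_+\Big\},\qquad w(v)=w_0(v)-L^{-1}w_0(v/L),$$
and let both vanish for $v\le0$. The weight $w$ has integral zero and is supported in $[D,L^3]$.

Fix $\beta_0\in(0,1/4]$, and take $D=\log^2T$ and $L=T^{a\beta_0/30}$. Label the coordinates so that the first row $\varphi_1$ of $\varphi$ is nonzero. The estimator is built in three steps.

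1. Estimate $\varphi_1$ from $[0,T^{\beta_0/2}]$. Clip the result to $[0,C_0e^{-v/C_0}]$, set it to zero for $v>D/4$, and call it $\tilde\varphi$. Put
$$Z_t=\Big(1,\ \int_0^t\tilde\varphi(t-s)\,dN_s,\ -\int_0^t(t-s)\tilde\varphi(t-s)\,dN_s\Big)^{\!\top}.$$

2. For the block $I_j$, compute the pilot values $\hat\Gamma=B^{-1}\int_{I_{j-2}}ZZ^\top dt$ and $\hat b=\hat\Gamma^{-1}B^{-1}\int_{I_{j-2}}Z\,dN_1$. On $I_j$, define the $\mathbb R^3$-valued measure
$$dU_t=\hat\Gamma^{-1}Z_t\,(dN_{1,t}-Z_t^\top\hat b\,dt).$$

3. Summing over blocks, set
$$\hat\theta_T=-\frac{\sum_I\iint_{I^2}w(t-u)\,dU^{(3)}_t\,dU^{(2)}_u}{\sum_I\iint_{I^2}w'(t-u)\,dU^{(2)}_t\,dU^{(2)}_u},$$
with $\hat\theta_T=0$ if this is undefined.

**Theorem 2.** *Grant Assumption 2. Let $\beta_0\le\beta\le1/4$, let $g\in\mathcal R_\beta$, and let $\mu$ be Hölder of every order below $\beta$. Then*
$$\hat\theta_T-\theta=\begin{cases}O_{\mathbb P}\big((\log T)^{-1/2}\big),&\beta=1/4,\\ O_{\mathbb P}(T^{-c})\ \text{ for some }c>0,&\beta<1/4.\end{cases}$$

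The estimator uses none of $\beta$, $g$ and $\mu$, and the baseline may be as rough as $g$. By Theorem 1, the rate at $\beta=1/4$ is optimal.

**Corollary 1.** *Let $\mu$ be Hölder of every order below $\beta$. There is a test of (1) against (2) that is consistent at every $g\in\mathcal R_\beta$ if and only if $\beta\le1/4$.*

### 2.4 An optimal test in the multivariate case

Take $D=1$ and $s_T=\sqrt{TL\log L}$. Define
$$H_t=|X_t|^2Y_t-(X_t\cdot Y_t)X_t,\qquad A_t=\sum_k\int_0^t w(t-u)\,dN_{k,u},$$
$$S_T=-\int_{3B}^TA_tH_t\cdot(dN_t-\mu_t\,dt),\qquad \Sigma_T=\int_{3B}^TA_t^2|H_t|^2(1+|X_t|)\,dt .$$
We reject $\theta=0$ when $S_T>z_Ts_T$ and $\Sigma_T\le z_Ts_T^2$.

**Theorem 3.** *Let $K\ge2$, let $\mu$ and $\varphi$ be known, and let $\mu$ be Lipschitz. Suppose that no one-dimensional subspace contains all the columns of $\varphi(v)$ for almost every $v$. Let $0<\beta\le1/4$ and $\theta_T^2\mathcal I_T\to\infty$. Then $L$ and $z_T$ can be chosen so that the probability of rejection*

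1. *tends to $0$ under $\theta=0$, uniformly over all measurable $g:[0,1]\to[0,1]$;*
2. *tends to $1$ for every $g\in\mathcal R_\beta$, uniformly over $\theta\ge\theta_T$.*

Together with Theorem 1, this shows that the separation rate is exactly $\mathcal I_T^{-1/2}$. For the order flow model of [DGL], the condition on $\varphi$ says that the $4\times4$ interaction matrix has rank at least two.

## 3. Conclusion

### 3.1 Findings and perspectives

With a short-memory kernel, a smooth fitted reproduction rate carries no asymptotic evidence on whether responsiveness or influence has changed. The same holds for a latent rate driven by an Ornstein–Uhlenbeck process, the case $\beta=1/2$ of Theorem 1. Evidence appears at regularity $1/4$.

We have not determined the optimal exponent for $K=1$ and $\beta<1/4$. Power-law kernels and nonlinear activations are not treated. The tuning constants were chosen for the proofs rather than for finite samples.

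## 4. Proofs

### 4.1 Organisation of the proofs and notation

This subsection gives three lemmas on the process. Proposition 1 and Theorem 1 come next. Two deterministic lemmas then lead to Theorems 2 and 3.

Constants $C,c>0$ do not depend on $T,L,D,\theta$. The exponent $\alpha<\beta$ is fixed as close to $\beta$ as needed. We extend $g_t$ and $\mu_t$ by zero outside $[0,T]$, and write $dM=dN-\lambda\,dt$.

**Thinning.** Let $\bar g<1$ and $\bar\mu$ bound $g$ and $\mu$. Let $\bar N$ be the stationary process with baseline $\bar\mu$ and kernel $\bar g\varphi$, viewed as a Poisson system of clusters $\mathcal C$ [HO]. The size $|\mathcal C|$ has an exponential moment. So has the duration of a cluster, because $\bar g\int e^{cv}\varphi(v)\,dv$ has spectral radius below one for small $c$.

Give each point $x$ an independent Bernoulli mark. Its success probability is $\mu_{k,x}/\bar\mu$ for an immigrant of type $k$, and $((1-\theta)g_x+\theta g_{x'})/\bar g$ for a child of $x'$. Keep $x$ if it and all its ancestors are successes. The kept points have the law of $N$.

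By Campbell's formula and Jensen's inequality within clusters, the $p$-th cumulants of
$$\int f\cdot dN\quad\text{and}\quad\sum_{\mathcal C}|\mathcal C|^m\sum_{x\in\mathcal C}|f(x)|\quad\text{are bounded by }C_{m,p}\int|f|^p.\tag{3}$$

**Moving frame.** Since $\bar N$ is stationary, $N$ seen from time $t$ has the law of a thinning of $\bar N$ itself. The success probabilities $p_x(t)$ are obtained by evaluating $\mu$ and $g$ at $t+x$ and $t+x'$. Suppose that $F$ is a function of the marks and that flipping the mark of $x$ changes $F$ by at most $\iota_x$, which we call its influence. Coupling the marks shows that $f(t)=\mathbb E[F\mid\bar N]$ satisfies
$$|f(t)-f(u)|\le\sum_x\iota_x\,|p_x(t)-p_x(u)|.\tag{4}$$
Set $e(\mathcal C)=\sum_{x\in\mathcal C,\,x<0}e^{cx}$ and $\Xi=1+\sum_{\mathcal C}|\mathcal C|^2e(\mathcal C)$. By (3), $\Xi$ has moments of all orders.

A *local variable* $F_t$ is a fixed polynomial in finitely many integrals $\int_0^t\phi(t-s)\cdot dN_s$ with $|\phi(v)|\le Ce^{-cv}$. Its moments are bounded.

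**Lemma 1.** *Let $\nu(dt)$ be a finite sum of terms $F_t\,dt$ and $F_t\,dN_{k,t}$, where the functions $\phi$ may depend on $t$. The covariance measure of $\nu$ has total variation at most $Ce^{-c|i-j|}$ on $[i,i+1]\times[j,j+1]$.*

*Proof.* For $r=|i-j|<8$, use the moment bounds. Otherwise delete the clusters lasting more than $r/4$, and cut each $\phi$ at $r/4$. The restrictions of $\nu$ to the two intervals become independent. By Hölder's inequality, the total variation of the change in each has $L^2$ norm at most $Ce^{-cr}$. ∎

**Lemma 2.** *Let $\mu$ and $g$ be $\alpha$-Hölder, and let $F$ be a local variable. For $\sqrt T\le t,u\le T$,*
$$|\mathbb EF_t|\le C,\qquad|\mathbb EF_t-\mathbb EF_u|\le C\big((1+|t-u|)/T\big)^\alpha.$$
*Both bounds gain a factor $\varepsilon$ if $F$ has a factor $\int\phi\cdot dN$ with $\|\phi\|_1\le\varepsilon^2\le1$.*

*Proof.* A mark affects only its own cluster, so the influences sum to at most $C\Xi^m$ for some $m$. Apply (4). In clusters rooted after $-\sqrt T$, every $x<0$ has $|p_x(t)-p_x(u)|\le C(|t-u|/T)^\alpha$. The other clusters have total expected influence $O(e^{-c\sqrt T})$.

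In the second case, $|F|$ and the total influence are at most $C\Xi^m\sum_{\mathcal C}|\mathcal C|\sum_{x\in\mathcal C,\,x<0}|\phi(-x)|$. By (3), the double sum has $L^2$ norm $O(\varepsilon)$. ∎

**Lemma 3.** *Fix $t_0>0$. For $t\ge t_0$, any constant $b$ and any $\phi$,*
$$\mathbb E\Big(b+\int_0^t\phi(t-s)\cdot dN_s\Big)^2\ge c\int_0^{t_0}|\phi|^2.$$
*Under the condition of Theorem 3 on $\varphi$, and for $t_0$ large enough, $\mathbb E[H_t\cdot Y_t]\ge c$.*

*Proof.* With probability at least $1/2$, the points before $t-t_0$ contribute at most $C$ to the intensity on $[t-t_0,t)$. Given such a past, the configurations of at most two points in this window have density bounded below. The second moment of a variable therefore dominates the integrated squares of its first and second differences under addition of points to the empty window.

For the first variable, the first difference is a coordinate of $\phi(v)$. For the second, note that $H\cdot Y=|X\wedge Y|^2$. The second difference of $X\wedge Y$, for points of types $l,l'$ and ages $v,v'$, is $(v-v')\,\varphi_{\cdot l}(v)\wedge\varphi_{\cdot l'}(v')$. By hypothesis, these do not all vanish almost everywhere. ∎

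### 4.2 Proof of Proposition 1

In the moving frame, the Cauchy–Schwarz inequality gives
$$|R_t|^2(1+|\lambda_t|)\le C\,\Xi^2\sum_{y\in\bar N,\ -t\le y<0}e^{cy}(g_{t+y}-g_t)^2.$$
Integrating first in $t$ yields $\mathbb E\int_0^T|R_t|^2(1+|\lambda_t|)\,dt\le CT^{1-2\beta}$. The divergence between two intensities is at most $\mathbb E\int\sum_k(\lambda_k-\lambda_k')^2/\lambda_k'\,dt$, which proves the first claim.

For $g\in\mathcal R_\beta$, Lemma 3 gives $\mathbb E\int|R|^2dt\ge cT^{1-2\beta}$. Lemma 1, applied to $T^{2\alpha}|R_t|^2$, bounds the variance of this integral by $CT^{1-4\alpha}=o(T^{2-4\beta})$. Hence
$$\frac{\int R\cdot(dN-(\mu+gX)\,dt)}{\int|R|^2dt}-\theta=\frac{\int R\cdot dM}{\int|R|^2dt}=O_{\mathbb P}(T^{\beta-1/2}).\qquad∎$$

### 4.3 Proof of Theorem 1

**Regularity of the paths.** Hölder continuity follows from Kolmogorov's criterion. Let $f$ be the spectral density. Then $\mathbb EV_W(h)\asymp h^{2\beta}$ and, for some $\epsilon>0$,
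$$\operatorname{Var}V_W(h)\le C\int|e^{i\omega h}-1|^4f(\omega)^2\,d\omega\le Ch^{4\beta+\epsilon}.$$
By the Borel–Cantelli lemma, $V_W(h)\asymp h^{2\beta}$ almost surely along $h_m=m^{-2/\epsilon}$. Hölder continuity fills the gaps, since $(h_m-h_{m+1})^\alpha=o(h_m^\beta)$. Finally, $G$ is bi-Lipschitz on the range of $W$.

**Splitting the frequencies.** Put $\sigma^2=\mathcal I_T/T$ and $\omega_0=T^{-2\beta/(1+2\beta)}$. In each of the three regimes,
$$T^{-4\beta}+T^{-2\beta}\omega_0^{2-2\beta}+T^{-4\beta}\int_{\omega_0}^1\omega^{-4\beta}d\omega\le C\sigma^2.\tag{5}$$
The process $W_t=W(t/T)$ has spectral density at most $CT^{-2\beta}|\omega|^{-1-2\beta}$. Split it into independent parts $W^-$ and $W^+$, carrying the frequencies below and above $\omega_0$. Let $\gamma$ be the covariance function of $W^+$. The first two terms of (5) give, for $v\ge0$,
$$\mathbb E(W_v-W_0)^4+|\gamma(v)-\gamma(0)|^2+\mathbb E(W^-_v-W^-_0)^2\le C\sigma^2(1+v)^4.\tag{6}$$

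Define $\|h\|_*^2=\sum_i\sup_{[i,i+1]}h^2$. Sobolev's embedding gives $\|h\|_*^2\le C\int(1+|\omega|)^{1+\beta}|\hat h|^2$. We claim that
$$\|\gamma(\cdot+v)-\gamma\|_*\le C\sigma(|v|^\beta+|v|),\qquad\sum_i\operatorname{osc}(\gamma,[i,i+1])^2\le C\sigma^2.\tag{7}$$
For the first bound, estimate $|e^{i\omega v}-1|$ by $|\omega v|$ when $|\omega|\le1$ and by $2|\omega v|^\beta$ otherwise, then use (5). For the second, bound the part of $\gamma$ with $|\omega|\le1$ through the $L^2$ norm of its derivative, and the rest through $\|\cdot\|_*$.

**Integration by parts.** Fix a configuration of points. Up to a constant, its likelihood given $W$ is $\mathcal L=\prod_i\lambda_{k_i,t_i}\exp(-\sum_k\int\lambda_k\,dt)$. On pairs $s<t$, define the finite signed measure
$$\Pi(ds,dt)=\sum_{k,l}\varphi_{kl}(t-s)\,dN_{l,s}\,\frac{dM_{k,t}}{\lambda_{k,t}}.$$
Then $\partial_\theta\mathcal L=\mathcal L\int(g_s-g_t)\,d\Pi$. Write
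$$g_s-g_t=G'(W_t)(W_s^+-W_t^+)+\psi_1(s,t),\qquad|\psi_1|\le C|W_s^--W_t^-|+C|W_s-W_t|^2.$$

For a bounded $C^1$ functional $F$ with bounded derivative, Gaussian integration by parts reads
$$\mathbb E\big[(W_s^+-W_t^+)F(W)\big]=\mathbb E\big[\partial_\epsilon F(W+\epsilon h_{s,t})|_{\epsilon=0}\big],\qquad h_{s,t}(y)=\gamma(s-y)-\gamma(t-y).$$
We apply it to $G'(W_t)\,\mathcal L\,\Pi(ds,dt)$. If the weights $(1-\theta)g_u+\theta g_r$ are perturbed in a direction $b(r,u)$, the derivative of $\mathcal L\,\Pi(ds,dt)$ is
$$\mathcal L\,\Pi(ds,dt)\int_{u\ne t}b(r,u)\,\Pi(dr,du).$$
The diagonal is absent because, at an event time $t$, dividing $\mathcal L$ by $\lambda_{k,t}$ removes that factor. We obtain
$$\partial_\theta\,\mathbb E_W\mathcal L=\mathbb E_W\Big[\mathcal L\Big(\int(\psi_1+\psi_2)\,d\Pi+\mathcal D\Big)\Big],\tag{8}$$
where $\psi_2(s,t)=G''(W_t)(\gamma(t-s)-\gamma(0))$ and
$$\mathcal D=\iint_{u\ne t}G'(W_t)\big\{(1-\theta)G'(W_u)h_{s,t}(u)+\theta G'(W_r)h_{s,t}(r)\big\}\,\Pi(ds,dt)\,\Pi(dr,du).$$

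**Moment bounds.** We now work under the joint law of $(W,N)$, with $W$ known at time zero and $\bar N$ independent of $W$. The martingale isometry, domination by $\bar N$ and (6) give
$$\mathbb E\Big(\int(\psi_1+\psi_2)\,d\Pi\Big)^2\le C\sigma^2T.$$

To treat $\mathcal D$, suppose that a predictable $\xi$ satisfies $\|\xi_t\|_{L^q}\le C_qa_i$ on $[i,i+1]$ for every $q$. Burkholder's inequality, applied to the increments over unit intervals, gives
$$\Big\|\int\xi_t\,dM_{k,t}/\lambda_{k,t}\Big\|_{L^q}\le C_q'\Big(\sum_ia_i^2\Big)^{1/2}.\tag{9}$$

The part $u<t$ of $\mathcal D$ equals $\int G'(W_t)J_t(s)\,\Pi(ds,dt)$, where $J_t(s)$ is the integral of the braces against $\Pi(dr,du)$ over $u<t$. For deterministic $s$ and $t$, this is a martingale integral. By (9), the decay of $\varphi$ and (7),
$$\|J_t(s)-J_t(s')\|_{L^q}\le C_q\|\gamma(s-\cdot)-\gamma(s'-\cdot)\|_*\le C_q\sigma(|s-s'|^\beta+|s-s'|).$$
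Also $J_t(t)=0$. By Kolmogorov's criterion, the supremum of $|J_t|$ over $[t-i-1,t-i]$ has $L^4$ norm at most $C\sigma(1+i)$. The predictable process $\int_0^tJ_t(s)\varphi(t-s)\,dN_s$ therefore has $L^2$ norm at most $C\sigma$. So this part of $\mathcal D$ has second moment at most $C\sigma^2T$.

The part $t<u$ equals $\int\{(1-\theta)G'(W_u)\tilde J_u(u)+\theta G'(W_r)\tilde J_u(r)\}\,\Pi(dr,du)$, where
$$\tilde J_u(y)=\int_{t<u}G'(W_t)h_{s,t}(y)\,\Pi(ds,dt).$$
Bound $|h_{s,t}(y)|$ by the sum of the oscillations of $\gamma$ over the unit intervals meeting $[s-y,t-y]$. Then (9) and the second bound in (7) give $\|\tilde J_u(y)\|_{L^q}\le C_q\sigma$. The first bound in (7) gives $\|\tilde J_u(y)-\tilde J_u(y')\|_{L^q}\le C_q\sigma|y-y'|^\beta$ for $|y-y'|\le1$. As before, this part has second moment at most $C\sigma^2T$.

Integrating the absolute value of (8) over configurations therefore gives at most $C\sigma\sqrt T=C\sqrt{\mathcal I_T}$. Integration in $\theta$ ends the proof. ∎

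### 4.4 Two deterministic lemmas

From now on $\beta\le1/4$, $g\in\mathcal R_\beta$, $L/D\to\infty$ and $L\le T^{\beta/25}$. In particular, $L^7\le T^{\alpha/3}\le T^{1/12}$. Put $\Omega_f(v)=\|f(\cdot+v)-f\|_{L^2(\mathbb R)}$. For the zero extension of $g_t$,
$$\Omega_g(v)^2\le CT^{1-2\beta}|v|^{2\beta}\qquad(v\in\mathbb R).\tag{10}$$
The first lemma is the dyadic argument behind Marchaud's inequality and Young's integral.

**Lemma 4.** *For $f,h\in L^2(\mathbb R)$,*
$$\Big|\int f_t(h_{t+v}-h_t)\,dt\Big|\le\sum_{i\ge0}2^{-i-1}\,\Omega_f(2^iv)\,\Omega_h(2^iv).$$

*Proof.* Call the integral $\Delta(v)$. It is bounded in $v$, and $2\Delta(v)-\Delta(2v)=\int(f_t-f_{t-v})(h_{t+v}-h_t)\,dt$. Apply the Cauchy–Schwarz inequality and iterate. ∎

For a block $I$ and $\chi\in\{w,w'\}$, set
$$\langle f,h\rangle_\chi=\iint_{I^2}\chi(t-u)f_th_u\,dt\,du,\qquad V_I(x)=\int_I(g_t-g_{t-x})^2dt,\qquad Q_I=-\frac12\int w'V_I .$$
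A *filter* is a signed measure $\kappa$ on $[0,\infty)$ with $\int e^{cv}|\kappa|(dv)\le C$. Write $(\kappa g)_t=\int g_{t-v}\,\kappa(dv)$ and $m_i(\kappa)=\int v^i\kappa(dv)$. Finally, let
$$\mathcal Q_T=T^{1-2\beta}L^{2\beta}\quad(\beta<1/4),\qquad\mathcal Q_T=\sqrt{TL}\,\log L\quad(\beta=1/4).$$

**Lemma 5.** *(i) We have $\sum_I|Q_I|\le C\mathcal Q_T$. For weights $c_I$ in a fixed compact subset of $(0,\infty)$ and large $T$, we have $\sum_Ic_IQ_I\ge c\,\mathcal Q_T$.*

*(ii) There are numbers $E_I$ with $\sum_IE_I=O(T^{1-2\beta})$ such that, for all filters $\kappa,\rho$,*
$$\langle\kappa g,\rho g\rangle_{w'}=m_0(\kappa)m_0(\rho)Q_I+O(E_I),$$
$$\langle\kappa g,\rho g\rangle_{w}=m_1(\kappa)m_0(\rho)Q_I+O(E_I)\qquad\text{if }m_0(\kappa)=0.$$

*Proof.* (i) For $1\le v\le L^3$,
$$\sum_IV_I(v)=TV_g(v/T)+O\big(B(v/T)^{2\alpha}\big)\asymp T^{1-2\beta}v^{2\beta}.$$
The function $-w_0'$ is nonnegative outside $[D,2D]$, and that interval contributes $O(T^{1-2\beta}D^{2\beta})=o(\mathcal Q_T)$. Its positive part is $\frac12\sqrt L\,v^{-3/2}$ on $[(1+o(1))L,L^2]$, and contributes an amount of exact order $\mathcal Q_T$. The dilated copy of $w_0$ contributes $O(L^{2\beta-1}\mathcal Q_T)$.

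(ii) We have $\int_Ig_tg_{t-x}\,dt=\int_Ig_t^2\,dt-\frac12V_I(x)+O(|x|)$ and $\int\chi=0$. Hence
$$\langle g_{\cdot-v},g_{\cdot-v'}\rangle_\chi=-\frac12\int\chi(x+v-v')V_I(x)\,dx+O\big(L^3(L^3+v+v')\big).$$
Regard $w''$ as a measure. For $|y|\le i$ with $i\ge1$, both $|w'(x+y)-w'(x)|$ and $|w(x+y)-w(x)-yw'(x)|$ are at most $i\,|w''|([x-i,x+i])$. Integrating against $\kappa(dv)\rho(dv')$ gives the two expansions, with
$$E_I=L^6+\sum_{i\ge1}e^{-ci}\int|w''|([x-i,x+i])\,V_I(x)\,dx.$$
The definition of $w$ gives $\int y^{1/2}|w''|(dy)\le C$. With (10) and $nL^6=O(\sqrt T)$, this bounds $\sum_IE_I$. ∎

### 4.5 Proof of Theorem 2

**Reduction to finite range.** On $[0,T^{\beta_0/2}]$, couple $N$ by thinning with the process having constant parameters $\mu(0),g(0)$. The two differ with probability $O(T^{\beta_0/2}(T^{\beta_0/2-1})^\alpha)\to0$. By Assumption 2, $\|\tilde\varphi-\varphi_1\|_1\le L^{-14}$ with probability tending to one.

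Delete the clusters lasting more than $D/4$. This changes the data with probability $O(Te^{-cD})$. It changes the mean measures below by $O(T^{-10})$ in total variation, which we ignore, and Lemma 1 remains valid.

For fixed $(\tilde\varphi,\hat\Gamma,\hat b)$, the restrictions of $U$ to sets more than $D/2$ apart are now independent. The kernel estimate, the pilot of a block and the block itself use disjoint families of clusters. We condition on a $\tilde\varphi$ satisfying the bound above.

**The pilots.** Let $\Gamma_t=\mathbb E[Z_tZ_t^\top]$ and $b_t=(\mu_{1,t},g_t,0)^\top$. The functions $\varphi_1(v)$ and $v\varphi_1(v)$ are linearly independent. Lemma 3 and the moment bounds therefore give $\Gamma_t\succeq c\,\mathrm{Id}$ for $t\ge B$. Moreover,
$$\lambda_{1,t}=Z_t^\top b_t+\theta R_{1,t}+g_t\xi_t,\qquad\xi_t=\int_0^t(\varphi_1-\tilde\varphi)(t-s)\,dN_s .$$
By Lemma 1, the averages defining a pilot have variance $O(1/B)$. By Lemma 2, their means are within $CL^{-7}$ of $\Gamma_t$ and $\Gamma_tb_t$ for all $t\in I$. Since $nL^{14}/B\to0$, with probability tending to one every block satisfies
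$$\sup_{t\in I}\big(|\hat\Gamma-\Gamma_t|+|\hat b-b_t|\big)\le CL^{-7}.\tag{11}$$
We multiply the contribution of each block by the indicator of (11), and study it given its pilot.

**Conditional means.** The mean of $U$ has density
$$\bar U_t=\hat\Gamma^{-1}\big\{\Gamma_t(b_t-\hat b)+\theta\,\mathbb E[Z_tR_{1,t}]+g_t\,\mathbb E[Z_t\xi_t]\big\}.$$
Let $\tau$ be the left end of $I$. Define a vector of three filters by
$$\int h\,d\kappa=\Gamma_\tau^{-1}\,\mathbb E\Big[Z_\tau\int_0^\tau\big(h(\tau-s)-h(0)\big)\varphi_1(\tau-s)\,dN_s\Big].$$
Then $m_0(\kappa)=0$. For $h(v)=v$, the inner integral equals $-Z^{(3)}_\tau$ up to the kernel error, so Lemma 2 gives $m_1(\kappa^{(3)})=-1+O(L^{-6})$.

Introduce the norm
$$\|f\|_I=T^{-1/12}\sup_I|f|+\sup_{t,u\in I}|f_t-f_u|\Big(\frac T{1+|t-u|}\Big)^\alpha.$$
We claim that
$$\bar U=b+\theta\,\kappa g+r,\qquad\|r\|_I\le CL^{-7}.\tag{12}$$
The remainder $r$ has four parts.

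- The constant $-\hat b$ has norm $O(T^{-1/12})$.
- The product $(\hat\Gamma^{-1}\Gamma_t-\mathrm{Id})(b_t-\hat b)$ has two factors, each of supremum $O(L^{-7})$ and of norm $O(1)$.
- The term containing $\xi$ has norm $O(L^{-7})$, by the last assertion of Lemma 2.
- The difference $\hat\Gamma^{-1}\mathbb E[Z_tR_{1,t}]-(\kappa g)_t$ is uniformly $O(T^{-\alpha}L^{-7})$. To see this, fix $t$, apply Lemma 2 at times $t$ and $\tau$ with $\phi(v)=T^\alpha(g_{t-v}-g_t)\varphi_1(v)$, and use (11).

Extend a function $f$ by zero outside $I$. For $v\ge1$ we have $\Omega_f(v)^2\le CBT^{-2\alpha}\min(v,B)\|f\|_I^2$, because $BT^{-2\alpha}\ge cT^{1/6}$. Lemma 4 and $\int\chi=0$ then give
$$|\langle f,h\rangle_\chi|\le CL^6(\log T)\,BT^{-2\alpha}\,\|f\|_I\|h\|_I.$$
Summed over blocks, the terms involving $r$ are thus $O(T^{1-2\alpha}L^{-1}\log T)$. This is $O(T^{1-2\beta})$, since $L$ is a power of $T$.

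As $\chi$ vanishes below $D$, the mean of each double integral is the double integral of the means. Apply Lemma 5(ii) with $\rho=\delta_0+\theta\kappa^{(2)}$, which has mass one, and put $Q=\sum_IQ_I$. The conditional means sum to $\theta Q+O(T^{1-2\beta})$ for the numerator of $\hat\theta_T$, minus sign included. They sum to $Q+O(T^{1-2\beta})$ for the denominator.

**Conditional variances.** Write $dU=\bar U\,dt+d\tilde U$. By (12), the convolution of $\bar U1_I$ with $\chi$, or with its reflection, is $O(L^4T^{-\alpha})=O(1)$ at distance more than $L^3$ from the ends of $I$. It is $O(L^3)$ elsewhere. By Lemma 1, the terms linear in $\tilde U$ have variance $O(B+L^9)=O(B)$.

The second moment of the quadratic term involves four times, with $u<t-D$ and $u'<t'-D$. If $|t-t'|>D/2$, the latest time is independent of the other three and the moment vanishes. Otherwise the pair $(t,t')$ is independent of the pair $(u,u')$. In both cases, the fourth moment measure is the product of the covariance measures in $(t,t')$ and in $(u,u')$. By Lemma 1 and Schur's test, the second moment is at most
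$$CB\sum_i\sup_{[i-1,i+1]}\chi^2\le CBL\log L.$$

The centred contributions of blocks at least four indices apart are independent. Their sum is therefore $O_{\mathbb P}(\sqrt{TL\log L})$. Lemma 5(i) gives $Q\ge c\,\mathcal Q_T$, so
$$\hat\theta_T-\theta=O_{\mathbb P}\Big(\frac{T^{1-2\beta}+\sqrt{TL\log L}}{\mathcal Q_T}\Big).$$
The ratio is $O((\log T)^{-1/2})$ if $\beta=1/4$. It is $O\big(L^{-2\beta}+(L/T)^{1/2-2\beta}\sqrt{\log T}\big)$ if $\beta<1/4$. ∎

Corollary 1 follows from Theorem 1 and the test $\hat\theta_T>1/2$.

### 4.6 Proof of Theorem 3

If $\beta=1/4$, take $L=T^{1/100}$. If $\beta<1/4$, let $L\le T^{\beta/25}$ tend to infinity sufficiently slowly. In both cases $z_T:=(\theta_T\mathcal Q_T/s_T)^{1/2}\to\infty$.

Since $H_t\cdot X_t=0$, the term $g_tX_t$ of the intensity drops out:
$$S_T=-\int_{3B}^TA_tH_t\cdot dM_t-\theta\int_{3B}^TA_tH_t\cdot R_t\,dt .\tag{13}$$
The first term is a local martingale with predictable variation at most $C\Sigma_T$, whatever $g\le1$ may be. Under $\theta=0$, stop it when the integral defining $\Sigma_T$ reaches $z_Ts_T^2$. Chebyshev's inequality bounds the probability of rejection by $C/z_T$, which proves the first assertion.

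**Fluctuations under the alternative.** Let $g\in\mathcal R_\beta$ and $\ell_t=\mathbb E\lambda_t$. Lemma 2 gives $|\ell_t-\ell_u|\le C((1+|t-u|)/T)^\alpha$ for $t,u\ge\sqrt T$. Hence $|\mathbb EA_t|\le CL^4T^{-\alpha}\le C$, and (3) yields $\mathbb EA_t^4\le C(L\log L)^2$. Thus $\mathbb E\Sigma_T\le Cs_T^2$, and the martingale in (13) is $O_{\mathbb P}(s_T)$.

The integrand $A_tH_t\cdot R_t$ has $L^2$ norm $O(L^3T^{-\alpha})$. By the truncation used in Lemma 1, its covariance at lags $r\ge8L^3$ is $O(L^6T^{-2\alpha}e^{-cr})$. Its integral therefore has variance $O(L^9T^{1-2\alpha})=O(T)$. It remains to show that
$$-\int_{3B}^T\mathbb E[A_tH_t\cdot R_t]\,dt\ge c\,\mathcal Q_T.\tag{14}$$

**The product of the means.** On a block $I$ with left end $\tau$, define a filter by
$$\int h\,d\kappa=\mathbb E\Big[H_\tau\cdot\int_0^\tau\big(h(\tau-s)-h(0)\big)\varphi(\tau-s)\,dN_s\Big].$$
It satisfies $m_0(\kappa)=0$, and $m_1(\kappa)=-\mathbb E[H_\tau\cdot Y_\tau]\le-c$ by Lemma 3. As in the proof of (12), Lemma 2 gives
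$$\mathbb E[H_t\cdot R_t]=(\kappa g)_t+O(T^{-4\alpha/3}),\qquad(\kappa g)_t=O(T^{-\alpha}).$$

The mean intensity solves $\ell_t=\mu_t+\int((1-\theta)g_t+\theta g_{t-v})\varphi(v)\ell_{t-v}\,dv$. For $1\le x\le L^3$, apply the difference $\nabla f=f_{\cdot-x}-f$ to this equation, and freeze the undifferenced factors at $\tau$. On $[\tau-B,\tau+B]$ this gives
$$\nabla\ell=g_\tau\,\varphi*\nabla\ell+\big((1-\theta)\Phi\,\nabla g+\theta\,\varphi*\nabla g\big)\ell_\tau+O(LT^{-4\alpha/3}).$$
Invert this equation with the exponentially decaying resolvent, and integrate against $w(x)\,dx$. On $I$,
$$\mathbb EA_t=(w*\rho g)_t+O(L^4T^{-4\alpha/3}),\qquad\rho=\mathbf 1^\top\sum_{i\ge0}(g_\tau\varphi)^{*i}*\big((1-\theta)\Phi\,\delta_0+\theta\varphi\big)\ell_\tau .$$
The filter $\rho$ is positive, and $m_0(\rho)\ge\mathbf 1^\top\Phi\ell_\tau\ge c$. Therefore
$$\int_I\mathbb EA_t\;\mathbb E[H_t\cdot R_t]\,dt=\langle\kappa g,\rho g\rangle_w+O\big(L^6+BL^4T^{-7\alpha/3}\big).$$
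The errors sum to $O(T^{1-2\beta})$. By Lemma 5, the sum over blocks is at most $-c\,\mathcal Q_T$.

**The covariance.** For a square-integrable functional $F$, Mecke's formula for the Poisson process of clusters [LP] gives
$$\operatorname{Cov}(A_t,F)=\mathbb E\sum_{\mathcal C}A_t(\mathcal C)\big(F(N)-F(N\setminus\mathcal C)\big).$$
Here $A_t(\mathcal C)$ is the contribution of the kept points of $\mathcal C$ to $A_t$. Thus $|A_t(\mathcal C)|\le2|\mathcal C|$, whatever $L$ may be.

In the moving frame, $H_t\cdot R_t=\sum_{y\in\bar N,\,y<0}(g_{t+y}-g_t)F^y$. For a point $y$ of type $l$, we have $F^y=1\{y\text{ kept}\}\,H\cdot\varphi_{\cdot l}(-y)$. Consequently,
$$\operatorname{Cov}(A_t,H_t\cdot R_t)=\mathbb E\sum_{y<0}(g_{t+y}-g_t)f_y(t),$$
where $f_y(t)$ is the conditional mean given $\bar N$ of
$$\Psi_y=\sum_{\mathcal C}A(\mathcal C)\big(F^y(N)-F^y(N\setminus\mathcal C)\big).$$

Put $\zeta(\mathcal C)=e(\mathcal C)+1\{y\in\mathcal C\}$. Since $H$ is cubic, modifying the marks of one cluster changes $F^y$ by at most $Ce^{cy}\Xi^3\zeta(\mathcal C)$. The second difference in two distinct clusters is at most $Ce^{cy}\Xi^3\zeta(\mathcal C)\zeta(\mathcal C')$. Hence $|\Psi_y|$ and the total influence of the marks on $\Psi_y$ are both bounded by
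$$\iota(y)=Ce^{cy}(\Xi+|\mathcal C_y|)^5,$$
where $\mathcal C_y$ is the cluster of $y$.

The bound (10) also holds for $\mu$ and for the indicator of $[3B,T]$. By (4) and Minkowski's inequality, $f=f_y1_{[3B,T]}$ therefore satisfies $\Omega_f(v)\le C\iota(y)T^{1/2-\beta}|v|^\beta$. Since $2\beta<1$, Lemma 4 gives
$$\Big|\int_{3B}^T\operatorname{Cov}(A_t,H_t\cdot R_t)\,dt\Big|\le CT^{1-2\beta}\,\mathbb E\sum_{y<0}\iota(y)|y|^{2\beta}\le CT^{1-2\beta}=o(\mathcal Q_T).$$

This proves (14). For $\theta\ge\theta_T$ we conclude that $S_T\ge c\,z_T^2s_T-O_{\mathbb P}(s_T)$ and $\Sigma_T=O_{\mathbb P}(s_T^2)$. The test therefore rejects with probability tending to one. ∎
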